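# Gradual Fine-Tuning with Graph Routing Matches Every Low-Degree Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual fine-tuning (GFT) adapts a model to an unlabeled target by training it on labeled source domains one after another, along a route through a graph of domains. Existing bounds control the error of a given route. They do not say which route is best, or whether another use of the data would be better. We answer both questions for single-index classification with arbitrary correlations and sample sizes. We give a routing algorithm and a formula for the target risk it attains. We then prove that no learner of degree $D$ in the labels does better, up to a factor $\mathrm{poly}(K,D,\log d)$ in polynomially bounded sample sizes, where $K$ is the number of sources and $d$ the dimension. The result holds on every graph if checkpoints can be merged linearly. On well-conditioned graphs one final merge suffices, and for fixed $K$ a single walk attains a constant fraction of the best gain. Distant sources can be computationally indispensable even when labeled data from the target distribution are statistically sufficient. This includes a source that is uncorrelated with the target and has fewer samples than dimensions.

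## 1 Introduction

When a target domain has no labels, a model must be trained on related source domains. The usual choices are to pool the sources or to keep those closest to the target. Ma, Louvan and Wang (2024) proposed instead to place the domains in a weighted graph and fine-tune along a path. Their thesis is that a distant source helps when well-sampled intermediate domains connect it to the target. They support it with experiments and a generalization bound, and leave path optimality open.

Their bound charges for the length of the path and for the sampling error of every source visited, so it does not explain why a longer path should help. More generally, no upper bound can show that a route is necessary or optimal. This requires a lower bound that covers other ways of using the data, including those that process all sources jointly.

We show that routing is the right strategy once computation is taken into account. A nearby source can determine the target statistically and still be too hard to learn from scratch. A distant source with abundant data, or with an easier labeling rule, supplies a starting point, and intermediate sources carry it toward the target.

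We make two contributions. First, we prove a lower bound on the target risk of all low-degree learners, on any graph of Gaussian single-index domains (Theorem 5.2). Second, we give a routing algorithm whose stopping condition supplies the hypothesis of that lower bound (Theorem 6.1). When no further fine-tuning step makes progress, no low-degree learner can make progress either, up to the stated factor in sample size.

## 2 Related Work

**Gradual adaptation** was analyzed for a given sequence of unlabeled domains by Kumar et al. (2020) and Wang et al. (2022). Ma et al. (2024) treat labeled sources and select the sequence by nearest-neighbor, shortest-path and spanning-tree heuristics. Campagne et al. (2026) bound the error of transfer along trees when each training stage is a contraction. These works compare upper bounds for particular procedures.

**Computational benefits of transfer.** For one single-index task of exponent $s\ge2$, Damian et al. (2024) locate the threshold for efficient learning at about $d^{s/2}$ samples. Jones-McCormick et al. (2025), building on Ben Arous et al. (2021), show that about $d/a^{s-2}$ samples suffice from a given start with squared overlap $a$. This is the sufficient condition for crossing one edge of our graph. Tabanelli et al. (2025) show that a two-stage curriculum attains the message-passing thresholds of a spiked matrix-tensor model. Propagation from an easy seed along a chain is also the principle of spatial coupling (Krzakala et al., 2012), where the chain is designed. We know of no earlier result that finds a fine-tuning schedule for an arbitrary graph and proves it optimal against all low-degree learners. Our individual training steps are known ones: tensor power iteration (Montanari and Richard, 2014) and partial-trace initialization (Hopkins et al., 2016; Damian et al., 2024).

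**Low-degree lower bounds** are a standard form of evidence for computational hardness (Wein, 2025). We start from the cumulant inequality of Schramm and Wein (2022). Applying it after conditioning on an auxiliary Gaussian channel, and bounding the tree terms recursively, are ideas that appear in Li (2026). That paper and Fu et al. (2026) obtain sharp results for a single spiked matrix. We need to handle infinite Hermite expansions, arbitrarily correlated signals, and sample sizes on different polynomial scales. Diagrams with cycles then contribute at leading order. Our treatment of them uses the near-orthogonality of matching tensors, in the spirit of Kunisky et al. (2024).

## 3 Problem Setup

We consider binary classification with inputs $x\sim N(0,I_d)$ and labels $y\in\{-1,1\}$. Domain $0$ is the target and domains $1,\dots,K$ are the sources.

Fix $q,b\in(0,1)$ and a finite family of link functions $\sigma:\mathbb R\to[-b,b]$. Each link has Gaussian mean zero and is not almost everywhere even. Constants $c,C>0$ depend only on these choices, and $d\ge C$ throughout.

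Domain $j$ has a link $\sigma_j=\sum_l\sigma_{jl}\,\mathrm{he}_l$ from the family, expanded in orthonormal Hermite polynomials. Its *exponent* $s_j\ge1$ is the least $l$ with $\sigma_{jl}\ne0$. Let $s$ be the largest exponent in the family, and put $\Phi_j(t)=\sum_l\sigma_{jl}^2t^l$. For $\|\theta\|\le1$ define

$$h_{j,\theta}(x)=\mathbb E_{\xi\sim N(0,1)}\,\sigma_j\Big(\langle\theta,x\rangle+\sqrt{1-\|\theta\|^2}\,\xi\Big),$$

and set $h_{j,\theta}=0$ otherwise. The distribution $P_j$ of domain $j$ is given by $\mathbb E[y\mid x]=h_{j,\theta_j}(x)$.

The unknown matrix $\Theta=[\theta_0,\dots,\theta_K]$ has $d$ independent rows with law $N(0,Q/d)$. Here $Q$ is any positive semidefinite matrix with diagonal entries $q$, so that $\langle\theta_i,\theta_j\rangle\approx Q_{ij}$. By rotation invariance, the Wasserstein distances between domains depend only on their links and these inner products. Thus $Q$ plays the role of the weighted graph. Let $\lambda$ be the least eigenvalue of its $K\times K$ source block.

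Let $H_l(x)$ be the symmetric tensor with $\langle w^{\otimes l},H_l(x)\rangle=\mathrm{he}_l(\langle w,x\rangle)$ for unit $w$. Different orders are orthogonal, and $\mathbb E\langle U,H_l\rangle^2\le\|U\|^2$, with equality for symmetric $U$. For $\|\theta\|\le 1$, Mehler's formula gives $h_{j,\theta}=\sum_l\sigma_{jl}\langle\theta^{\otimes l},H_l\rangle$.

The target risk is $\epsilon_T(h)=\mathbb E_{P_0}(h(x)-y)^2$. The *gain* over predicting zero is $1-\epsilon_T(h)$. For $w,\theta_0$ in the unit ball,

$$\epsilon_T(h_{0,w})=1-2\Phi_0(\langle w,\theta_0\rangle)+\Phi_0(\|w\|^2).\tag{1}$$

**Problem Statement.** A learner knows $Q$ and the links. It receives labeled samples from each source and any number of unlabeled target inputs. It seeks to minimize the target risk in expectation over $\Theta$ and the data.

The learner has *degree $D$* if its prediction is a polynomial of degree at most $D$ in the training labels. The coefficients may depend arbitrarily on the test input, all other inputs, the domain of each sample, and private randomness.

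Let $n_1,\dots,n_K\ge0$ be sample sizes, let $\ell\ge\log(d+\sum_jn_j)$, and let $\delta$ be an accuracy. We assume $D\ge1$ and, for a sufficiently small $c$,

$$0<\delta\le c,\qquad (K+D^2)\,\ell\le c\,\delta^2\sqrt d.\tag{2}$$

## 4 Gradual Fine-Tuning

A stage of GFT chooses a source and a starting vector, takes one gradient step, and stores the result.

**The step.** On source $j$, write $r=s_j$ and $\zeta=\delta/K$. A *batch* consists of $B=\lceil C\ell^{s+1}\zeta^{-2}n_j\rceil$ fresh samples. It defines the tensor $\hat T=(\sigma_{jr}B)^{-1}\sum yH_r(x)$, whose mean is $\theta_j^{\otimes r}$. From a unit vector $w$, compute

$$G=\hat T[w^{\otimes(r-1)},\cdot\,],\qquad z_j=G\big/\langle G,w\rangle^{(r-1)/r}.\tag{3}$$

This is a gradient step of size one on the loss $\frac12\|w\|^2-\frac1r\langle\hat T,w^{\otimes r}\rangle$, followed by rescaling. Undefined operations return an arbitrary value.

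We call $z_j$ a *checkpoint of level* $\gamma_j>0$ if

$$\|z_j-\theta_j\|\le\frac{\zeta}{\sqrt{\gamma_j}},\qquad |\langle z_j-\theta_j,\theta_k\rangle|\le\frac{\zeta d^{-1/4}}{\sqrt{\gamma_j}}\quad(0\le k\le K).\tag{4}$$

Unvisited sources have level $0$. Put $\Gamma=\mathrm{diag}(0,\gamma_1,\dots,\gamma_K)$.

**The start.** There are two rules for initializing on domain $k$. Each has a *value* $v_k(\gamma)$, which measures the squared overlap it provides.

The *path rule* uses one checkpoint. Its value is

$$v_k^{\rm path}(\gamma)=\max_{1\le i\le K} Q_{ki}^2\min(1,\gamma_i),$$

and it starts from $w=\mathrm{sign}(Q_{ki})\,z_i/\|z_i\|$ for a maximizing $i$.

The *merge rule* combines checkpoints linearly. Define

$$R=Q-Q\Gamma^{1/2}(I+\Gamma^{1/2}Q\Gamma^{1/2})^{-1}\Gamma^{1/2}Q,\qquad m_k(\gamma)=q-R_{kk},\qquad\hat\mu_k=\sum_iR_{ki}\gamma_iz_i .$$

Its value is $m_k(\gamma)$, and it starts from $w=\hat\mu_k/\|\hat\mu_k\|$.

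**The cold start.** If $v_j(\gamma)<d^{-1/2}$, we initialize from source $j$ alone.

- For odd $r$, normalize the partial trace $\hat T[I^{\otimes(r-1)/2},\cdot\,]$.
- For even $r$, draw a uniform unit vector and apply $\lceil2\ell\rceil$ normalized iterations of $w\mapsto\hat T[I^{\otimes(r-2)/2},w,\cdot\,]$, each on a new batch. Fix an odd $l$ with $\sigma_{jl}\ne0$. Multiply $w$ by the sign of the mean of $\sigma_{jl}\,y\,\mathrm{he}_l(\langle w,x\rangle)$ on one more batch.

## 5 Theoretical Analysis

We first describe what one stage achieves. For either rule, set

$$a_j(\gamma)=\max\{d^{-1/2},v_j(\gamma)\},\qquad F_j(\gamma)=\frac{n_j}{d}\,a_j(\gamma)^{s_j-1}.$$

Call $\Theta$ *typical* if, for all $\alpha,\alpha'\in\mathbb R^{K+1}$,

$$|\langle\Theta\alpha,\Theta\alpha'\rangle-\alpha^\top Q\alpha'|\le\delta d^{-1/4}\sqrt{(\alpha^\top Q\alpha)(\alpha'^\top Q\alpha')}.\tag{5}$$

The singular values of a standard Gaussian $d\times(K+1)$ matrix lie within $C\sqrt{K+\log d}$ of $\sqrt d$ with probability at least $1-1/d$. By (2), $\Theta$ is typical with at least this probability.

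**Lemma 5.1.** *Suppose $\Theta$ is typical and the stored checkpoints have levels $\gamma$.*

*(a) If $v_k(\gamma)\ge d^{-1/2}$, the start for domain $k$ satisfies $\langle w,\theta_k\rangle\ge\frac12\sqrt{v_k(\gamma)}$.*

*(b) If $F_j(\gamma)\ge d^{-1/2}$, a stage on source $j$ produces a checkpoint of level $F_j(\gamma)$. The failure probability is at most $d^{-3}$, plus $C\zeta$ for a cold start.*

*(c) The merged predictor satisfies $\epsilon_T(h_{0,\hat\mu_0})\le1-\Phi_0(m_0(\gamma))+C\delta$.*

The next theorem is a converse. Put $\eta=C_0D\sqrt{\ell/d}$, for a suitable constant $C_0$. Both proofs are in Appendix A.

**Theorem 5.2.** *Suppose $\gamma\in[0,\infty)^K$ satisfies*

$$\gamma_j\ \ge\ \frac C\delta\cdot\frac{n_j}{d}\,\big(m_j(\gamma)+\eta\big)^{s_j-1}\qquad(1\le j\le K).\tag{6}$$

*Then every degree-$D$ learner with at most $n_j$ samples from each source $j$ has expected target risk at least*

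$$1-\Phi_0\big((1+\delta)^3(m_0(\gamma)+\eta)\big)-3d^{-s}.$$

Each part of (6) has a counterpart in GFT. The quantity $m_j(\gamma)$ is the overlap available from checkpoints. The term $\eta$ is the overlap effectively available from a cold start. The remaining factor and power give the level that a stage would produce. So (6) says that no stage can improve on the levels $\gamma$, and the conclusion holds for every low-degree learner, sequential or not.

## 6 Graph Routing

The routing algorithm is a relaxation procedure in the style of Bellman–Ford. It uses only $Q$, the exponents and the sample sizes.

> Start with $\gamma=0$. While some source $j$ has $F_j(\gamma)\ge\max\{2\gamma_j,d^{-1/2}\}$, schedule a stage on $j$ and set $\gamma_j\leftarrow F_j(\gamma)$.

A positive level lies between $d^{-1/2}$ and $n_j/d$, and at least doubles at each update. Each source is therefore scheduled at most $3\ell$ times. The final levels $\gamma^*$ satisfy

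$$F_j(\gamma^*)<\max\{2\gamma_j^*,d^{-1/2}\}\qquad(1\le j\le K).\tag{7}$$

**Path Routing.** Under the path rule, each stage has one parent or is a cold start. Every checkpoint is thus obtained by fine-tuning a single model along a walk, which may revisit sources. The schedule is computed in $O(K^2\ell)$ arithmetic operations.

**Merge Routing.** Under the merge rule, a stage may have several parents. This removes all dependence on the conditioning of $Q$.

**Theorem 6.1 (Optimality of routing).** *Assume (2). Let $\gamma^*$ be the final levels under either rule, and put*

$$\epsilon^*=1-\Phi_0(m_0(\gamma^*)),\qquad\Lambda=C\delta^{-2}(KD\ell)^{s+2}.$$

*Let $\Lambda'=\Lambda$ for the merge rule. For the path rule, assume $\lambda>0$ and let $\Lambda'=\Lambda/\lambda^{s-1}$.*

*(i) Executing the schedule and returning $h_{0,\hat\mu_0}$ takes polynomial time and at most $\Lambda n_j$ samples from each source $j$. The expected target risk is at most $\epsilon^*+C\delta$.*

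*(ii) Every degree-$D$ learner with at most $n_j/\Lambda'$ samples from each source $j$ has expected target risk at least $\epsilon^*-C\delta$.*

*(iii) For the path rule, let $V=v_0^{\rm path}(\gamma^*)$. Every learner in (ii) has expected gain at most*

$$C\big(KV/\lambda+K/\sqrt d+\eta\big)^{s_0}.$$

*If $V\ge d^{-1/2}$, fine-tuning along a single walk, with no merging, gives gain at least $cV^{s_0}$ with probability at least $1-C\delta$.*

For polynomial sample sizes and $K,D,1/\delta=d^{o(1)}$, we have $\Lambda=d^{o(1)}$. Merge routing then matches every degree-$D$ learner without changing the exponent of any sample size. Path routing does the same if $1/\lambda=d^{o(1)}$.

## 7 Results & Discussion

**Roles of a source.** Ignore the factor $\Lambda$ and suppose $s_j\ge3$. A source with $n_j\gg d^{s_j/2}$ is a *seed*, learnable from scratch. A source entered with value $a$ is an *amplifier* if $n_ja^{s_j-2}\gg d$, since repeated stages then learn it completely. Below this threshold it is a *relay*, which passes on the weaker level $(n_j/d)a^{s_j-1}$. Amplifiers erase earlier losses, so the quality of a route is not a sum of edge lengths.

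In the examples below, all domains share a link of exponent $3$, such as $(2\sin t-e^{3/2}\sin2t)/8$. The number of sources is fixed and $d\to\infty$. A learner *succeeds* if its expected risk tends to the Bayes risk $1-\Phi_0(q)$. It *fails* if its expected risk is at least $1-o(1)$. Proofs are in Appendices B–D.

**Every source on a long route can be necessary.** Let $K\ge4$. Set $Q_{j,j+1}=q/3$ for consecutive sources, and make all other pairs of sources uncorrelated. Take

$$\theta_0=\theta_K,\qquad n_1=d^3,\qquad n_2=d^{0.9},\qquad n_3=\dots=n_K=d^{1.2}.$$

**Proposition 7.1.** *On this chain:*

*(a) GFT along a single walk succeeds.*

*(b) If any one of the sources $1,\dots,K-1$ is removed, every learner of degree at most $d^{0.1}$ fails.*

*(c) Every learner that sees only the shuffled union of the sources fails, whatever its running time.*

*(d) Using source $K$ alone, an exponential-time learner succeeds, but every learner of degree at most $d^{0.1}$ fails.*

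Source $2$ is independent of the target and has fewer samples than dimensions, yet it cannot be dropped.

**A detour can be necessary.** Take three sources with

$$\theta_0=\theta_2,\quad Q_{12}=d^{-0.1},\quad Q_{23}=q/3,\quad Q_{13}=0,\quad (n_1,n_2,n_3)=(d^3,d^{1.1},d^{1.4}).$$

**Proposition 7.2.** *Here GFT along a single walk succeeds. Without source $3$, every learner of degree at most $d^{0.1}$ fails.*

The useful route is $1\to2\to3\to2$. It reaches the target distribution, leaves it for a more distant source, and returns. A search restricted to simple paths cannot find it.

**Notes on merging.** The comparison with a single walk needs some conditioning. Let $\theta_0,\theta_1$ be independent, let $\theta_2=\sqrt{1-1/d}\,\theta_1+\theta_0/\sqrt d$, and take $n_1=n_2=d^3$. Then $V\le1/d$. However, both sources reach level $d^{2-o(1)}$, so $\sqrt d\,(z_2-\sqrt{1-1/d}\,z_1)$ recovers $\theta_0$ by (4).

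## 8 Conclusion

For Gaussian single-index domains, a simple routing algorithm determines the target risk that low-degree learners cannot beat, and gradual fine-tuning attains it, up to the stated factors in sample size. Three limitations remain. (i) The lower bound is unconditional for low-degree learners, but only evidence for general polynomial-time algorithms. Our procedure runs in polynomial time and is not itself a low-degree polynomial. (ii) The overhead is polynomial in $K$, so polynomially many small sources are not treated sharply. (iii) The graph and the links are assumed known.

## A Proofs for Theoretical Analysis

Put $q_1=(1+q)/2$. Since $\sum_l\sigma_{jl}^2\le1$, each $\Phi_j$ is $C$-Lipschitz on $[-q_1,q_1]$. On $[0,q_1]$ it is increasing, with $\Phi_j(u)\le u^{s_j}$ and $\Phi_j'(u)\le Cu^{s_j-1}$.

**Lemma A.1.** *We have $0\preceq R\preceq Q$, and for every $k$,*

$$m_k=(R\Gamma Q)_{kk}=(R\Gamma Q\Gamma R)_{kk}+\sum_iR_{ki}^2\gamma_i,\tag{8}$$

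$$0\le\partial m_k/\partial\gamma_i\le1,\tag{9}$$

$$m_k\le\sum_{i\ge1}Q_{ki}^2\min(1/\lambda,\gamma_i)\le(K/\lambda)\,v_k^{\rm path}\qquad(\lambda>0).\tag{10}$$

*Proof.* The matrix $R$ is the conditional covariance of $t\sim N(0,Q)$ given $\Gamma^{1/2}t+g$, for an independent standard Gaussian $g$. Hence $0\preceq R\preceq Q$, and $|R_{ki}|\le1$.

Let $J=\Gamma^{1/2}Q\Gamma^{1/2}$. Then $R\Gamma^{1/2}=Q\Gamma^{1/2}(I+J)^{-1}$, so $Q-R=R\Gamma Q=R\Gamma^{1/2}(I+J)\Gamma^{1/2}R$. This gives (8).

For invertible $Q$ we have $R=(Q^{-1}+\Gamma)^{-1}$, so $\partial m_k/\partial\gamma_i=R_{ki}^2$. This identity extends to all $Q$ by continuity, giving (9). Finally, $J\succeq\lambda\Gamma$ gives $m_k\le\sum_iQ_{ki}^2\gamma_i/(1+\lambda\gamma_i)$, and $\lambda\le1$. ∎

### A.1 Proof of Lemma 5.1

Typicality gives $q/2\le\|\theta_k\|^2\le1$ for all $k$.

**Part (a), path rule.** Let $i$ be the chosen source and $g=\min(1,\gamma_i)$. The hypothesis is $d^{-1/4}\le|Q_{ki}|\sqrt g$. By (4) and (5),

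$$\mathrm{sign}(Q_{ki})\langle z_i,\theta_k\rangle\ge|Q_{ki}|-2\delta d^{-1/4}/\sqrt g\ge(1-2\delta)|Q_{ki}|,\qquad\|z_i\|\le(1+\delta)/\sqrt g .$$

Dividing proves the claim.

**Part (a), merge rule, and part (c).** Write $\hat\mu_k=u+e$, where $u=\sum_iR_{ki}\gamma_i\theta_i$. By (5) and (8),

$$\|u\|^2\le(1+\delta)m_k,\qquad|\langle u,\theta_k\rangle-m_k|\le\delta d^{-1/4}\sqrt{m_k}.$$

Cauchy–Schwarz and (8) give $\sum_i|R_{ki}|\sqrt{\gamma_i}\le\sqrt{Km_k}$. So (4) yields $\|e\|\le\delta\sqrt{m_k}$ and $|\langle e,\theta_k\rangle|\le\delta d^{-1/4}\sqrt{m_k}$. Therefore

$$\|\hat\mu_k\|\le(1+2\delta)\sqrt{m_k},\qquad|\langle\hat\mu_k,\theta_k\rangle-m_k|\le2\delta d^{-1/4}\sqrt{m_k}.$$

If $m_k\ge d^{-1/2}$, the last error is at most $2\delta m_k$, which proves (a). Taking $k=0$ and using (1) proves (c).

**Part (b), concentration.** Let $U$ be a tensor independent of the batch. Gaussian hypercontractivity gives $\|y\langle U,H_r(x)\rangle\|_{L^p}\le p^{r/2}\|U\|$ for $p\ge2$. By the Marcinkiewicz–Zygmund inequality, $\langle\hat T-\theta_j^{\otimes r},U\rangle$ has $L^p$ norm at most $Cp^{(r+1)/2}\|U\|/\sqrt B$.

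Take $p=5\ell$ and apply Markov's inequality. Except with probability $e^{-5\ell}$,

$$|\langle\hat T-\theta_j^{\otimes r},U\rangle|\le\nu\|U\|,\qquad\nu=c_1\zeta/\sqrt{n_j}.\tag{11}$$

The constant $c_1$ can be made as small as needed through the constant in $B$.

For each contraction computed by the algorithm, apply (11) with the free slot filled by a coordinate vector, by some $\theta_k$, or by $w$. A stage uses at most $C\ell$ batches, so all these bounds hold except with probability $d^{-3}$.

**The cold start.** Here $F_j\ge d^{-1/2}$ means $n_j\ge d^{r/2}$, so $\nu\le c_1\zeta d^{-r/4}$. Put $c_2=(q/2)^s$. We show that $\langle w,\theta_j\rangle\ge\frac12d^{-1/4}$.

For odd $r$, the partial trace has mean $\|\theta_j\|^{r-1}\theta_j$. Its error in each tested direction is at most $\nu d^{(r-1)/4}\le c_1d^{-1/4}$. Its inner product with $\theta_j$ is thus at least $c_2/2$, and its norm is at most $1+c_1d^{1/4}$. The ratio is at least $\frac12d^{-1/4}$ for small $c_1$ and large $d$.

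For even $r$, let $\rho=\langle w,\theta_j\rangle$. Initially $|\rho|\ge\zeta d^{-1/2}$, except with probability $C\zeta$. An iteration has mean $\|\theta_j\|^{r-2}\rho\,\theta_j$, and error at most $c_1\zeta d^{-1/2}$ in each tested direction. For $c_1\le c_2/8$, the next overlap satisfies

$$|\rho'|\ge\frac{c_2|\rho|/2}{|\rho|+c_1\zeta}\ge\min\{c_2/4,\,2|\rho|\}.$$

By (2), $\zeta\ge d^{-3/4}$, so $\lceil2\ell\rceil$ iterations give $|\rho|\ge c_2/4$. The sign statistic has mean $\sigma_{jl}^2\rho^l$ and variance at most $1/B$. It has the sign of $\rho$ except with probability $C/B\le C\zeta$.

**The step.** In all cases we now have $\rho=\langle w,\theta_j\rangle\ge\frac12\sqrt{a_j}\ge\frac12d^{-1/4}$. Put $\Delta=2^{s}c_1\zeta/\sqrt{F_j}$. The definition of $F_j$ and the bound $F_j\ge d^{-1/2}$ give

$$\nu\sqrt d/\rho^{r-1}\le\Delta,\qquad\nu/\rho^r\le2\Delta d^{-1/4}\le\tfrac12.$$

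Write $G=\rho^{r-1}\theta_j+E$. By (11), $\|E\|\le\nu\sqrt d$ and $|\langle E,\theta_k\rangle|\le\nu$. Also $\langle G,w\rangle=\rho^r(1+t)$ with $|t|\le\nu/\rho^r$. Hence

$$z_j=(1+t)^{-(r-1)/r}\big(\theta_j+E/\rho^{r-1}\big).$$

The prefactor is at most $2$, and differs from $1$ by at most $2|t|$. So $\|z_j-\theta_j\|\le6\Delta$ and $|\langle z_j-\theta_j,\theta_k\rangle|\le6\Delta d^{-1/4}$. For small $c_1$, this is (4) at level $F_j$. ∎

### A.2 Proof of Theorem 5.2

We reveal side information of level $\gamma$, bound the gain by conditional cumulants, and expand the cumulants into trees. Condition (6) then controls the sum over trees.

**Step 1: Side information.** Let $Y_j=\sqrt{\gamma_j}\,\theta_j+g_j/\sqrt d$, with independent standard Gaussian vectors $g_j$. Given $Y$, the rows of $\Theta$ are independent Gaussians with covariance $R/d$. The conditional mean $\mu_j=\mathbb E[\theta_j\mid Y]$ has law $N(0,m_jI_d/d)$.

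Let $W$ consist of $Y$, all inputs including the test input $x_0$, and the learner's randomness. Given $W$, the prediction is a fixed multilinear polynomial $f$ of degree at most $D$ in the training labels.

For a training sample $i$ from source $j$, put $X_i=h_{j,\theta_j}(x_i)$. Put $X_0=h_{0,\theta_0}(x_0)$. For a set $A$ of training samples, let $\kappa_A$ be the joint cumulant of $X_0$ and $(X_i)_{i\in A}$ given $W$.

**Step 2: The cumulant inequality.** We include the argument of Schramm and Wein for completeness. Expectations in this paragraph and the next are conditional on $W$. Let $Z_i$ be independent uniform signs. Generate $y_i$ as $Z_i$ with probability $1-b$, and otherwise as a sign with mean $X_i/b$. With $c_A=\mathbb E\,\partial_Af(X)$, multilinearity gives

$$\mathbb E[f(y)\mid Z]=\mathbb E\big[f((1-b)Z+X)\mid Z\big]=\sum_A(1-b)^{|A|}c_AZ^A.$$

By Jensen's inequality, $\mathbb Ef^2\ge\sum_A(1-b)^{2|A|}c_A^2$.

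The moment–cumulant recursion $\mathbb E[X_0X^{A'}]=\sum_{A\subseteq A'}\kappa_A\,\mathbb EX^{A'\setminus A}$ gives $\mathbb E[y_0f(y)]=\sum_A\kappa_Ac_A$. The gain is $2\mathbb E[y_0f]-\mathbb Ef^2$.

Maximize over each $c_A$, and then average over $W$. With $\beta=(1-b)^{-2}$, the expected gain is at most

$$S=\sum_{|A|\le D}\beta^{|A|}\,\mathbb E\kappa_A^2.$$

**Step 3: Truncation.** Let $L=\lceil C_1D\ell\rceil$ and $N=(D+1)L$, where $C_1$ is a large constant. Choose $C_0$ so that $\eta\ge\sqrt{N/d}$. By (2), $N\le\delta^2\sqrt d/4$ and $\eta\le\delta$.

Define $S_L$ like $S$, with each $h_{j,\theta}$ replaced by the polynomial $h^L_{j,\theta}=\sum_{l\le L}\sigma_{jl}\langle\theta^{\otimes l},H_l\rangle$, for all $\theta\in\mathbb R^d$. We claim that

$$|\sqrt S-\sqrt{S_L}|\le d^{-s}.\tag{12}$$

A cumulant of at most $D+1$ variables is a signed sum of products of moments. The absolute values of its coefficients sum to at most $(D+1)^{D+1}$. Each product of moments is the conditional expectation of a single product, whose factors are evaluated at copies of $\Theta$ that are independent given $Y$. Every copy has the prior as its marginal law. Given the copies, the factors are independent, because they use different inputs.

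Replace $h$ by $h^L$ one factor at a time. Let $\varrho$ be the largest squared norm among the at most $D+1$ parameter vectors involved. Given the copies, each replacement error has second moment at most $q_1^L$ if $\varrho\le q_1$. Otherwise its second moment is at most $\max(1,\varrho)^N$.

Under the prior, $\Pr(\|\theta_j\|^2>q_1)\le e^{-cd}$ and $\mathbb E\|\theta_j\|^{4N}\le(q(1+4N/d))^{2N}\le1$. By Cauchy–Schwarz, the second case contributes at most $2(D+1)e^{-cd/2}$.

There are at most $e^{D\ell}$ sets $A$. Jensen's inequality and the triangle inequality now bound the left side of (12) by $e^{CD\ell}(q_1^L+e^{-cd/2})^{1/2}$. This proves (12) for large $C_1$.

**Step 4: Diagrams.** Consider $t\le D$ distinct training samples from sources $j_1,\dots,j_t$, and set $j_0=0$. By Hermite orthogonality in their independent inputs, the mean square of the truncated cumulant is

$$\sum_{l_0,\dots,l_t\le L}\ \prod_{i=0}^t\sigma_{j_il_i}^2\ \mathbb E\|T\|^2,$$

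where $T$ is the joint cumulant tensor of $\theta_{j_0}^{\otimes l_0},\dots,\theta_{j_t}^{\otimes l_t}$ given $Y$.

Draw vertices $0,\dots,t$, and give vertex $i$ the type $j_i$ and $l_i$ numbered legs. There are $k=\sum_il_i\le N$ legs. The Leonov–Shiryaev formula expresses a cumulant of products as a sum over the partitions of the legs that connect all vertices. Each partition contributes the product of the cumulants of its blocks. For Gaussian variables, only singletons and pairs contribute.

Thus $T=\sum_\pi T_\pi$, summed over connected partial matchings $\pi$. The tensor $T_\pi$ carries $(R_{jj'}/d)I_d$ on each pair of legs of types $j,j'$, and $\mu_j$ on each unmatched leg of type $j$. In particular,

$$\|T_\pi\|^2=\prod_{\rm pairs}\frac{R_{jj'}^2}{d}\prod_{\rm unmatched}\|\mu_j\|^2.$$

The union of two matchings splits into cycles and paths. In $\langle T_\pi,T_{\pi'}\rangle$, each cycle contributes a factor $d$, and each path contributes an inner product of two of the $\mu_j$. Writing $|\pi|$ for the number of pairs, we get

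$$|\langle T_\pi,T_{\pi'}\rangle|\le\|T_\pi\|\,\|T_{\pi'}\|\,M_{\pi\pi'},\qquad M_{\pi\pi'}=d^{\,\mathrm{cycles}(\pi,\pi')-(|\pi|+|\pi'|)/2}.$$

To bound the row sums of $M$, let $\psi=e_1+d^{-1/4}g$ with $g\sim N(0,I_d)$. Wick's formula for $\mathbb E\psi^{\otimes k}$ gives the following identity, where $\pi'$ runs over all partial matchings:

$$\sum_{\pi'}M_{\pi\pi'}=\mathbb E\Big[\big(d^{-1/4}\|\psi\|\big)^{2|\pi|}\,\psi_1^{\,k-2|\pi|}\Big].$$

The $L^k$ norm of $d^{-1/4}\|\psi\|$ is at most $d^{-1/4}+\sqrt{1+k/d}$. That of $\psi_1$ is at most $1+d^{-1/4}\sqrt k$. Both are at most $1+\delta$, so Hölder's inequality bounds each row sum by $(1+\delta)^k$. Since $M$ is symmetric and nonnegative,

$$\|T\|^2\le(1+\delta)^k\sum_\pi\|T_\pi\|^2.$$

Next, $\|\mu_j\|^2$ has $L^N$ norm at most $m_j(1+2N/d)\le(1+\delta)m_j$. Put $\omega=(1+\delta)^2$. Another application of Hölder's inequality gives

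$$\mathbb E\|T\|^2\le\omega^k\sum_{\pi\ \rm connected}\ \prod_{\rm pairs}\frac{R_{jj'}^2}{d}\prod_{\rm unmatched}m_j.$$

**Step 5: Removing cycles.** Every connected matching contains $t$ pairs that form a spanning tree on the vertices. Fix such a tree, and call the other legs *free*.

Each pair outside the tree has weight at most $1/d$. A set of $2p$ free legs has $(2p-1)!!\le N^p$ perfect matchings, so their total weight is at most $(N/d)^p\le\eta^{2p}$. Summing over the set of free legs that are matched gives

$$\mathbb E\|T\|^2\le\omega^k\sum_{\rm spanning\ trees}\ \prod_{\rm tree\ pairs}\frac{R_{jj'}^2}{d}\prod_{\rm free\ legs}(m_j+\eta).\tag{13}$$

**Step 6: Summing the trees.** In $S_L$, the sum over sets $A$ of size $t$ is at most $1/t!$ times the sum over $(j_1,\dots,j_t)$ with weights $\prod_{i\ge1}n_{j_i}$.

In a rooted tree with numbered legs, each vertex is identified by the sequence of legs leading to it from the root. Each tree therefore has exactly $t!$ labelings of its non-root vertices, which cancels the factor $1/t!$. All weights are nonnegative, so we may drop the restriction $l_i\le L$ and allow all trees of depth at most $D$.

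Let $u_j^{(h)}$ be the total weight of a leg of type $j$, together with everything attached below it to depth at most $h$. The leg is either free, or joined to one of the $l$ legs of a child of some type $i$. In the second case, the other $l-1$ legs of the child continue recursively. Hence $u_j^{(0)}=\omega(m_j+\eta)$, and

$$u_j^{(h+1)}=\omega\Big[m_j+\eta+\omega\beta\sum_{i=1}^KR_{ji}^2\,\frac{n_i}{d}\,\Phi_i'\big(u_i^{(h)}\big)\Big],\qquad S_L\le\Phi_0\big(u_0^{(D)}\big).$$

We show by induction that $u_j^{(h)}\le\bar u_j:=(1+\delta)^3(m_j+\eta)$ for all $0\le j\le K$. This is clear for $h=0$. Since $\bar u_i\le q_1$, condition (6) gives

$$\omega\beta\,\frac{n_i}{d}\,\Phi_i'(\bar u_i)\le\delta\gamma_i.$$

By (8), $\sum_iR_{ji}^2\gamma_i\le m_j$. Therefore $u_j^{(h+1)}\le\omega(m_j+\eta+\delta m_j)\le\bar u_j$.

So $S_L\le\Phi_0(\bar u_0)\le1$, and (12) gives $S\le\Phi_0(\bar u_0)+3d^{-s}$. ∎

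### A.3 Proof of Theorem 6.1

**(i)** A cold start on source $j$ always produces the same level, so it occurs at most once. Each source thus supplies at most $C\ell$ batches, which is at most $\Lambda n_j$ samples.

The schedule is deterministic and has at most $3K\ell$ stages. By Lemma 5.1(b), all stages succeed with probability at least

$$1-d^{-1}-3K\ell d^{-3}-CK\zeta\ge1-C\delta.$$

On this event Lemma 5.1(c) applies. Otherwise the loss is at most $4$.

**(ii)** Put $\gamma'_j=\gamma^*_j+d^{-1/2}$. By (9),

$$m_k(\gamma')\le m_k(\gamma^*)+K/\sqrt d\qquad(0\le k\le K).\tag{14}$$

For the merge rule, this gives $m_j(\gamma')+\eta\le CKD\ell\,a_j(\gamma^*)$. For the path rule, (10) gives the same bound with an extra factor $1/\lambda$. By the choice of $\Lambda'$ and by (7),

$$\frac C\delta\cdot\frac{n_j}{\Lambda'd}\big(m_j(\gamma')+\eta\big)^{s_j-1}\le\tfrac12F_j(\gamma^*)\le\gamma'_j.$$

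So Theorem 5.2 applies to $\gamma'$ and the sample sizes $n_j/\Lambda'$. By (2), $K/\sqrt d$, $\eta$ and $d^{-s}$ are at most $\delta$. The claim follows from (14) and the Lipschitz property of $\Phi_0$.

**(iii)** In the bound just obtained from Theorem 5.2, use (14), (10) and $\Phi_0(u)\le u^{s_0}$. This gives the upper bound on the gain, because $d^{-s}\le\eta^{s_0}$.

If $V\ge d^{-1/2}$, let $w$ be the path-rule start for the target. It comes from one checkpoint, and hence from one walk. On the success event, Lemma 5.1(a) gives $\langle w,\theta_0\rangle\ge\sqrt V/2$. By (1), the predictor $h_{0,\sqrt Vw/2}$ has gain at least $\Phi_0(V/4)\ge cV^{s_0}$. ∎

## B Proofs for the Examples

**Success.** Run path routing with $D=1$, $\delta=1/\log d$, $\ell=O(\log d)$, and the sample sizes divided by $\Lambda=d^{o(1)}$. All quantities below are evaluated at termination.

We first show that $F_j/a_j\to\infty$ implies $\gamma_j^*\to\infty$. Since $a_j\ge d^{-1/2}$, (7) gives $\gamma_j^*>F_j/2$, so $\gamma_j^*/a_j\to\infty$. The claim follows from $a_j\ge q^2\min(1,\gamma_j^*)$. Here $F_j/a_j=n_ja_jd^{-1-o(1)}$, so $\gamma^*_1\to\infty$ in both examples.

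On the chain, it follows that $a_2\ge q^2/9$. Then (7) gives $\gamma_2^*\ge d^{-0.1-o(1)}$, and hence $a_3\ge d^{-0.1-o(1)}$. So $\gamma_3^*\to\infty$, and by induction $\gamma_K^*\to\infty$.

In the detour, $a_2\ge d^{-0.2}$. Then (7) gives $\gamma^*_2\ge d^{-0.3-o(1)}$, and hence $a_3\ge d^{-0.3-o(1)}$. So $\gamma_3^*\to\infty$. This gives $a_2\ge q^2/9$, and therefore $\gamma_2^*\to\infty$.

In each case, the checkpoint $z$ of the source that equals the target satisfies $\|z-\theta_0\|\to0$ with probability tending to one. By (1), $h_{0,z}$ succeeds.

**Failure.** Apply Theorem 5.2 with fixed $\delta$ and $D=\lfloor d^{0.1}\rfloor$, so that $\eta=d^{-0.4+o(1)}$. In both examples $\lambda\ge q/3$.

On the chain with source $i<K$ removed, take $\gamma_j=d^3$ for $j<i$, $\gamma_i=0$, and $\gamma_j=d^{-1/2}$ for $j>i$. Condition (6) is immediate for $j\le i$. For $j>i$, and for the target, (10) gives $m_j\le K/\sqrt d$. For $j>i$, the right side of (6) is then at most $d^{0.2-0.8+o(1)}\le d^{-1/2}$.

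In the detour with source $3$ removed, take $\gamma=(d^3,d^{-0.2},0)$. By (10), $m_0=m_2\le Cd^{-0.2}$. For $j=2$, the right side of (6) is $O(d^{-0.3})$. The other two conditions are immediate.

In both cases $m_0\to0$, so the expected risk is at least $1-o(1)$. This proves Proposition 7.1(a), (b) and Proposition 7.2. ∎

## C Baseline: All Sources

We prove Proposition 7.1(c). The pooled sample has size $n\ge d^3$, and $k\le Kd^{1.2}$ of its points come from sources other than $1$. Given $\Theta$, each $P_j$ has density at most $C_b=(1+b)/(1-b)$ with respect to $P_1$.

Let $I,I'$ be independent uniform $k$-subsets of the $n$ positions. The likelihood ratio of the shuffled sample with respect to $P_1^{\otimes n}$ has second moment at most

$$\mathbb E\,C_b^{|I\cap I'|}\le\big(1+(C_b-1)k/n\big)^k\to1.$$

The two laws are therefore $o(1)$ apart in total variation, uniformly in $\Theta$.

Clipping predictions to $[-1,1]$ does not increase risk, so we may replace the sample by one from $P_1^{\otimes n}$ at cost $o(1)$. That sample is independent of $\theta_0$ and acts as private randomness. Theorem 5.2, with no samples and $\gamma=0$, gives risk at least $1-o(1)$. ∎

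## D Baseline: Closest Source

We prove Proposition 7.1(d). The lower bound is a special case of part (b).

For the upper bound, minimize the empirical risk of $h_{0,w}$ on source $K$ over a $1/d$-net of the ball of radius $\sqrt{q_1}$. The net has at most $(3d)^d$ points, and $P_K=P_0$. By Hoeffding's inequality, all empirical risks are within $O(\sqrt{d\log d/n_K})=o(1)$ of the target risks, with probability tending to one. Since $\|\theta_0\|^2\to q$ in probability, (1) shows that the net point nearest to $\theta_0$ has risk $1-\Phi_0(q)+o(1)$. The empirical minimizer therefore succeeds. ∎
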